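\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\mathrm{T}}}

\title{\Large The exact privacy of smoothed median regression:\\
a one-dimensional proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract:}
The main theorem of Chen, Miao and Tang (2020) asserts that their finite
smoothing algorithm for median regression is $(\epsilon,0)$-differentially
private. It is false as printed, so we prove the correct statement in its place.
For sample size $n$, ridge parameter $\lambda$ and smoothing parameter $\gamma$,
the algorithm has privacy level $\epsilon+\log(1+K/\gamma)$, where
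$K=1/(2\sqrt n)+1/(n\lambda)$. This level is exact whenever $n\ge2$ and $\gamma$
does not exceed the bound on the responses. The privacy proof is a substitution
in one real variable. It uses no Hessian, determinant or output density, and it
also covers nonsmooth penalties and constraints. The same proof recovers the
full $(\epsilon,0)$ guarantee, with the original noise and penalty, for another
smoothing function when $\gamma\ge 2K/\epsilon$.

\medskip
\noindent\textbf{keywords}: median regression, differential privacy, objective
perturbation, Huber loss

\section{Introduction}

Published regression coefficients can reveal the records from which they were
fitted, and differential privacy \cite{DMNS} limits this risk. One way to achieve
it is objective perturbation \cite{CM}, which adds a random linear term to the
fitting criterion. Chen, Miao and Tang \cite{CMT} apply this method to median
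regression \cite{KB}, after smoothing the absolute value as in \cite{MN}. Their
Theorem~3.1, which we take as their main theorem, claims that the resulting
algorithm is $(\epsilon,0)$-differentially private.

That claim cannot be proved, because it is false. The argument in \cite{CMT}
equates a ratio of output densities with a ratio of noise densities, and so
ignores the change of volume between noise and output. It follows \cite{CM},
whose analysis was corrected in \cite{CMS}.

The proof in \cite{CMS} has become the standard one. It computes the output
density by a multivariate change of variables, and compares two Hessian
determinants through a lemma on perturbations of low rank. A loss of Huber type
is not twice differentiable, so its exceptional points need a further argument.
Nonsmooth penalties and constraints need smooth approximation and a limit theorem
\cite{KST}. The sharper analyses for Gaussian noise in \cite{RKW,DTZ,WA} also
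rest on determinants. A correction of the form $\log(1+K/\gamma)$ appears in
\cite{DTZ,WA}, and we do not claim the form of our upper bound as new.

In this paper, these steps are replaced by one observation. Adding a record
slides the noise vector along lines parallel to the predictor vector of that
record, and on each line the slide is an increasing function with slopes between
$1$ and $1+K/\gamma$. This proves the corrected theorem (Theorem~\ref{upper}).
An example shows that the correction cannot be reduced (Theorem~\ref{lower}), and
a change of smoothing function removes it for $\gamma\ge2K/\epsilon$
(Theorem~\ref{repair}). To our knowledge, the reduction to lines and the last two
theorems are new. Several ingredients are borrowed. Both datasets are compared
with their common part, as is done for Hessians in \cite{WA}. The fixed direction
of the gradient of one record is exploited in \cite{RKW}. A privacy proof that
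moves the noise vector is given in \cite{NRVW} for discrete parameter sets.

A dataset $D$ consists of $n$ records $(X_i,Y_i)$, where $X_i\in\R^d$ is a row
vector, $d\ge1$, $\|X_i\|_1\le1$ and $|Y_i|\le B$. Collect the intercept $\mu$
and the slopes $\beta$ in a column vector $\omega\in\R^{d+1}$, and put
$z_i=(1,X_i)\T$. With the penalties used in \cite{CMT}, the criterion of median
regression is
\begin{equation}\label{crit}
 Q(\omega)=\frac1n\sum_{i=1}^n|z_i\T\omega-Y_i|
 +\frac\lambda2\beta\T\beta+\frac{\mu^2}{\sqrt n}.
\end{equation}
The parameters $\epsilon,\lambda,\gamma$ and $B$ are positive throughout.

\section{Backgrounds and definitions}

As in \cite{CMT}, two datasets of size $n$ are neighbours if they differ in one
record.

\begin{definition}
A randomized algorithm $M$ is $(\epsilon,0)$-differentially private if
$\Pr(M(D_1)\in S)\le e^\epsilon\Pr(M(D_2)\in S)$ for all neighbours $D_1,D_2$
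and all Borel sets $S$.
\end{definition}

Put
\[
 \Lambda=\operatorname{diag}(2\sqrt n,n\lambda,\ldots,n\lambda),
 \qquad K=\frac1{2\sqrt n}+\frac1{n\lambda},
\]
so that the penalty in (\ref{crit}) is $\omega\T\Lambda\omega/(2n)$. The vector
$z$ of any record has $z\T\Lambda^{-1}z\le K$. With the Cauchy--Schwarz
inequality, we therefore have
\begin{equation}\label{cs}
 \|z\|_1\le2,\qquad (z\T w)^2\le K\,w\T\Lambda w\quad(w\in\R^{d+1}).
\end{equation}

Suppose that $G(\omega)$ is the sum of $\frac12\omega\T\Lambda\omega$ and a
differentiable convex function. Gradients of convex functions are monotone, so
\begin{equation}\label{mono}
 (\nabla G(\omega)-\nabla G(\omega'))\T(\omega-\omega')
 \ge(\omega-\omega')\T\Lambda(\omega-\omega').
\end{equation}
For each $u$, the strongly convex function $G(\omega)-u\T\omega$ has exactly one
minimizer. Thus $\nabla G$ is a bijection of $\R^{d+1}$, and its inverse is
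continuous by (\ref{mono}).

Besides Fubini's theorem, we need only the substitution rule in one variable;
see \cite[Chapter~7]{Rudin}.

\begin{lemma}\label{sub}
If $\phi$ is an increasing Lipschitz bijection of $\R$, then
$\int_{\phi(I)}f(s)\,ds=\int_If(\phi(t))\phi'(t)\,dt$ for every Borel set $I$ and
every Borel function $f\ge0$.
\end{lemma}

\section{Algorithms}

We first determine the privacy level of the algorithm in \cite{CMT}, and then
give a variant which attains the level claimed there.

\subsection{Algorithm 1}

The Huber function is
\[
 \rho(t)=\begin{cases}t^2/(2\gamma),&|t|\le\gamma,\\
 |t|-\gamma/2,&|t|>\gamma.\end{cases}
\]
Its derivative is $\psi(t)=\max(-1,\min(1,t/\gamma))$. The privacy proof uses
only that
\begin{equation}\label{psi}
 |\psi|\le1,\qquad 0\le\psi(s)-\psi(t)\le(s-t)/\gamma\quad(s>t).
\end{equation}
Smoothing (\ref{crit}) and multiplying by $n$ gives
\[
 J_D(\omega)=\frac12\omega\T\Lambda\omega+\sum_{i=1}^n\rho(z_i\T\omega-Y_i).
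\]
In this notation, Algorithm~1 of \cite{CMT} reads as follows.

\medskip
\noindent\textbf{Algorithm 1:}\\
\textbf{Inputs:} a dataset $D$ and parameters $\epsilon,\lambda,\gamma$.\\
\textbf{Draw} $b\in\R^{d+1}$ with density
$h(b)\propto\exp(-\frac\epsilon4\|b\|_1)$.\\
\textbf{Output} the minimizer $\omega^*$ of $J_D(\omega)-b\T\omega$, that is, the
solution of $\nabla J_D(\omega^*)=b$.

\medskip
\noindent We have changed the sign of $b$, which does not matter since $h$ is
even.

\begin{theorem}\label{upper}
Algorithm 1 is $(\epsilon+\log(1+K/\gamma),\,0)$-differentially private.
\end{theorem}

\begin{proof}
Fix all records but one, and write
$J_D(\omega)=G(\omega)+\rho(z\T\omega-y)$, where $(z,y)$ comes from the remaining
record. Let $A=(\nabla G)^{-1}$. Given a Borel set $S$, let
$E=\{u:A(u)\in S\}$. Since $E$ does not depend on $(z,y)$, it suffices to show
that
\begin{equation}\label{goal}
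 e^{-\epsilon/2}\int_Eh\ \le\ \Pr(\omega^*\in S)\ \le\
 e^{\epsilon/2}\Bigl(1+\frac K\gamma\Bigr)\int_Eh .
\end{equation}
The noise which produces the output $A(u)$ is
\[
 \Phi(u)=\nabla J_D(A(u))=u+\psi(z\T A(u)-y)\,z .
\]
Hence $\Pr(\omega^*\in S)=\int_{\Phi(E)}h$, and $\Phi$ maps each line parallel
to $z$ into itself.

Fix such a line $\{v+tz:t\in\R\}$. Put $\omega_t=A(v+tz)$ and
$r(t)=z\T\omega_t-y$, so that $\Phi$ acts on the line by
$\phi(t)=t+\psi(r(t))$. For $s>t$, (\ref{cs}) and (\ref{mono}) give
\[
 (r(s)-r(t))^2\le K(\omega_s-\omega_t)\T\Lambda(\omega_s-\omega_t)
 \le K(s-t)(r(s)-r(t)).
\]
So the difference quotients of $r$ lie in $[0,K]$, and by (\ref{psi}) those of
$\phi$ lie in $[1,1+K/\gamma]$. With $I=\{t:v+tz\in E\}$, Lemma~\ref{sub} yields
\begin{equation}\label{line}
 \int_{\phi(I)}h(v+sz)\,ds=\int_Ih(v+\phi(t)z)\,\phi'(t)\,dt .
\end{equation}
As $|\phi(t)-t|\le1$ and $\|z\|_1\le2$, the last integrand lies almost everywhere
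between $e^{-\epsilon/2}h(v+tz)$ and $e^{\epsilon/2}(1+K/\gamma)h(v+tz)$.
Integrating over all $v$ orthogonal to $z$ proves (\ref{goal}).
\end{proof}

The next theorem shows that no better constant is possible. It is not needed for
the privacy guarantee.

\begin{theorem}\label{lower}
Let $n\ge2$ and $\gamma\le B$. Then Algorithm 1 is not
$(\epsilon',0)$-differentially private for any
$\epsilon'<\epsilon+\log(1+K/\gamma)$. In particular, Theorem~3.1 of \cite{CMT}
fails for all such parameters.
\end{theorem}

\begin{proof}
Give every record the predictor $(1,0,\ldots,0)$. The common vector $z$ then has
$\|z\|_1=2$ and $z\T\Lambda^{-1}z=K$. Let all responses in $D_2$ be $\gamma$, and
obtain $D_1$ by changing one of them to $-\gamma$. For $0<\eta<\gamma$, let
$S_\eta=(-\eta,0)^{d+1}$. On this cube $-2\gamma<z\T\omega<0$, so
$\psi(z\T\omega-\gamma)=-1$ and $\psi(z\T\omega+\gamma)=1+z\T\omega/\gamma$.
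Therefore, on $S_\eta$,
\[
 \nabla J_{D_1}(\omega)=(\Lambda+zz\T/\gamma)\,\omega-(n-2)z,\qquad
 \nabla J_{D_2}(\omega)=\Lambda\omega-nz .
\]
Under $D_j$, the output lies in $S_\eta$ exactly when $b$ lies in the
parallelepiped $\nabla J_{D_j}(S_\eta)$. The two volumes have ratio
$\det(\Lambda+zz\T/\gamma)/\det\Lambda=1+K/\gamma$. As $\eta\to0$, the
parallelepipeds shrink to the points $-(n-2)z$ and $-nz$. Since $h$ is continuous
and positive,
\[
 \frac{\Pr(\omega^*\in S_\eta\mid D_1)}{\Pr(\omega^*\in S_\eta\mid D_2)}
 \longrightarrow\Bigl(1+\frac K\gamma\Bigr)\frac{h(-(n-2)z)}{h(-nz)}
 =\Bigl(1+\frac K\gamma\Bigr)e^\epsilon. \qedhere
\]
\end{proof}

To reach a prescribed level $\epsilon_0>\log(1+K/\gamma)$, one should therefore
run Algorithm~1 with $\epsilon=\epsilon_0-\log(1+K/\gamma)$. Under the hypotheses
of Theorem~\ref{lower}, no larger $\epsilon$ will do.

\begin{remark}
Theorem~\ref{upper} remains true if a data-independent closed proper convex
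function is added to $J_D$, such as a lasso penalty or the indicator of a
nonempty closed convex constraint set. Include it in $G$, and let $A(u)$ be the
minimizer of $G(\omega)-u\T\omega$. Then $u$ is a subgradient of $G$ at $A(u)$,
and (\ref{mono}) holds for subgradients, so the bounds on $\phi$ are unchanged.
In particular, $\Phi(u)=u+\psi(z\T A(u)-y)z$ is a bijection. Since $\Phi(u)$ is a
subgradient of $J_D$ at $A(u)$, we have $\omega^*=A(\Phi^{-1}(b))$. Thus
$\Pr(\omega^*\in S)=\int_{\Phi(E)}h$, and the proof ends as before. No limit
argument is needed, although the output may now have no density.
\end{remark}

\subsection{Algorithm 1$'$}

The example above works because the Huber function has its largest curvature at
points where its slope is nearly $1$. This is avoided by
\[
 \tilde\rho(t)=|t|-\gamma\bigl(1-e^{-|t|/\gamma}\bigr).
\]
Up to an additive constant, $\tilde\rho$ is the convolution of $|t|$ with a
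Laplace density. Smoothing by convolution is combined with objective perturbation
in \cite{CC}. The derivative
$\tilde\psi(t)=\operatorname{sign}(t)(1-e^{-|t|/\gamma})$ is continuously
differentiable, satisfies (\ref{psi}), and obeys
\begin{equation}\label{ode}
 \tilde\psi'=(1-|\tilde\psi|)/\gamma .
\end{equation}

\noindent\textbf{Algorithm 1$'$:}\\
\textbf{Inputs:} a dataset $D$ and parameters $\epsilon,\lambda,\gamma$.\\
\textbf{Output} the result of Algorithm 1 with $\tilde\rho$ in place of $\rho$,
keeping the same noise and penalty.

\begin{theorem}\label{repair}
If $\gamma\ge2K/\epsilon$, then Algorithm 1$'$ is $(\epsilon,0)$-differentially
private.
\end{theorem}

\begin{proof}
Follow the proof of Theorem~\ref{upper} with $\tilde\psi$, and put
$p=|\tilde\psi(r(t))|$. Then $h(v+\phi(t)z)\le e^{\epsilon p/2}h(v+tz)$. By
(\ref{ode}), for almost every $t$,
\[
 \phi'(t)=1+\tilde\psi'(r(t))\,r'(t)\le1+\frac K\gamma(1-p)
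 \le e^{\epsilon(1-p)/2}.
\]
The last integrand in (\ref{line}) is thus at most $e^{\epsilon/2}h(v+tz)$, and
(\ref{goal}) holds without the factor $1+K/\gamma$.
\end{proof}

The two algorithms satisfy a common accuracy bound for the unsmoothed criterion
(\ref{crit}).

\begin{proposition}
For every dataset, the output of Algorithm 1 or 1$'$ satisfies
\[
 \mathbb{E}\,Q(\omega^*)-\min Q\le
 \gamma+\frac{16}{n\epsilon^2}\Bigl(\frac1{2\sqrt n}+\frac d{n\lambda}\Bigr).
\]
\end{proposition}

\begin{proof}
For either smoothing function, $J_D\le nQ\le J_D+n\gamma$. Since
$\nabla J_D(\omega^*)=b$, strong convexity gives, for every $w$,
\[
 J_D(\omega^*+w)\ge J_D(\omega^*)+b\T w+\tfrac12w\T\Lambda w
 \ge J_D(\omega^*)-\tfrac12b\T\Lambda^{-1}b .
\]
Hence $Q(\omega^*)-\min Q\le\gamma+b\T\Lambda^{-1}b/(2n)$. Each coordinate of $b$
is a Laplace variable with second moment $32/\epsilon^2$, and taking expectations
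finishes the proof.
\end{proof}

\begin{remark}
The other two privacy theorems of \cite{CMT} also fail as printed. Let all
predictors be $0$, and compare the responses $(0,\ldots,0)$ and $(B,0,\ldots,0)$.
Algorithm~3 of \cite{CMT} then releases the mean response of a batch as its
intercept, without noise. This is always $0$ for the first dataset and is
positive with positive probability for the second, contrary to Theorem~3.5 there.
The noise scale of their Algorithm~2 does not involve $\epsilon$, apparently by a
misprint. Their Theorem~3.3 would thus force the two output laws to coincide,
whereas the intercept is centred at $0$ in the first case and at a positive
weighted mean in the second. We do not study corrected versions of these two
algorithms.
\end{remark}

\section{Numerical results}

The simulations in \cite{CMT} use $\epsilon=0.1$, $\lambda=0.002$, $\gamma=0.05$
and $B=2$, so Theorems~\ref{upper} and~\ref{lower} both apply. Table~\ref{tab}
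gives rounded values of our formulas for the two sample sizes used there. No
simulation is involved. For $n=5000$, the term $\log(1+K/\gamma)$ alone is about
$1.145$, so no choice of noise scale brings Algorithm~1 to the level $0.1$ unless
$\gamma$ or the penalty is increased. For $n=5000000$ the excess is small, and
Algorithm~1$'$ attains the level $0.1$ with all parameters unchanged.

\begin{table}[htbp]
\centering
\caption{Privacy levels for the parameters of \cite{CMT}}\label{tab}
\begin{tabular}{lcc}
\toprule
 & $n=5000$ & $n=5000000$\\
\midrule
$K$ & 0.107071 & 0.000324\\
Claimed level of Algorithm 1 & 0.1 & 0.1\\
Exact level of Algorithm 1 & 1.2447 & 0.1065\\
Threshold $2K/\epsilon$ in Theorem~\ref{repair} & 2.1414 & 0.0065\\
\bottomrule
\end{tabular}
\end{table}

\end{document}
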